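# Maximization Bias and Asymptotic Normality of Online Q-Learning: A Sharp Threshold for Smoothed Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when softmax smoothing changes the bias of $\epsilon_n$-greedy Q-learning in discounted Markov decision processes (MDPs). Let the stepsize $\beta_n$, the exploration rate $\epsilon_n$ and the temperature $\lambda_n$ decay polynomially. If $\lambda_n\ll\sqrt{\beta_n}$, which includes exact $\epsilon_n$-greedy exploration, the maximization bias vanishes to leading order. The estimate $\max_aQ_n(\cdot,a)$ is then asymptotically normal around the value of the greedy policy, and its standardized error is asymptotically independent of that policy. This holds uniformly over MDPs with bounded hitting times and nondegenerate noise, without a suboptimality gap or a unique optimal policy. For suitable schedules, the averaged estimate converges at rate $n^{-1/2}$ even when optimal actions are tied. The threshold is sharp: under ties, the time-averaged bias jumps from $\epsilon_n\sqrt{\beta_n}$ to $\sqrt{\beta_n}$, up to subpolynomial factors, when $\lambda_n$ reaches $\sqrt{\beta_n}$. The proofs show that below the threshold the algorithm creates a gap in its own estimates, whether or not the MDP has one.

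## 1 Introduction

Q-learning (Watkins and Dayan, 1992) estimates the value of a state by a maximum of noisy numbers. This produces an upward bias (Thrun and Schwartz, 1993), which motivated Double Q-learning (van Hasselt, 2010) and many later corrections. When optimal actions are tied, the bias is as large as the standard deviation of the iterate. Central limit theorems for Q-learning therefore impose conditions that make the maximum locally linear.

In this work we study the bias in the online setting, where the current Q-values choose the actions. Singh, Chandak, Moulines, Borkar and Bambos (2026) obtained regret and concentration bounds in this setting. Their analysis needs a policy that is Lipschitz in the Q-values, so their Smoothed $\epsilon_n$-Greedy (S$\epsilon$G) rule replaces the greedy step by a softmax with temperature $\lambda_n\to0$. They regard the replacement as a technical device that leaves the behavior of the algorithm unchanged. We ask: *does the smoothed algorithm produce the same value estimates as the algorithm it stands in for?*

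The answer depends on whether $\lambda_n$ is smaller than the noise level $\sqrt{\beta_n}$ of the iterates. At every temperature allowed in their analysis, S$\epsilon$G Q-learning overestimates under ties. Exact $\epsilon_n$-greedy Q-learning, to leading order, does not overestimate at all. Its estimate is distributed as if the greedy policy had been chosen in advance and evaluated on fresh data.

### 1.1 Main contributions

**A Central Limit Theorem without a Gap.** Below the threshold, the last iterate of unmodified online Q-learning gives an asymptotically unbiased and normal estimate of the value of its greedy policy. The limit is uniform over MDPs, so it covers ties and near-ties at every scale. We know of no earlier result of this kind for Q-learning.

**Averaging under Ties.** We obtain a martingale expansion of the averaged estimate with a gap-free remainder. It gives mean squared error $O(1/n)$ and confidence intervals of length $O(n^{-1/2})$ for the optimal value, with or without ties.

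**A Sharp Threshold for Smoothing.** We find the exponent of the bias on both sides of the threshold and at the threshold itself. For stepsizes $o(n^{-1/2})$, this identifies exactly the schedules under which the averaged estimate has bias $o(n^{-1/2})$.

### 1.2 Past works

Singh et al. (2026) and Nanda and Chen (2025) bound $\|Q_n-Q^\star\|_\infty$ for online Q-learning at positive temperature. Neither studies the sign or the distribution of the error.

When sampling does not depend on the iterate, the bias is well understood. For a constant stepsize $\alpha$, Zhang, Huo, Chen and Xie (2024) show that nonsmooth contractive stochastic approximation has bias of order $\sqrt\alpha$. Zhang and Xie (2026) obtain this order for asynchronous Q-learning with ties and reduce it by extrapolation. Gaussian limits for averaged Q-learning are due to Li et al. (2022), Liu (2025, 2026) and Rubtsov et al. (2026). To our knowledge, all of these limits use a fixed sampling law together with a gap or a Lipschitz-type condition on the greedy policy.

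A learner that avoids options it rates poorly leaves its underestimates uncorrected. This is the *hot stove effect* (Denrell and March, 2001; Denrell, 2007, 2024), and it drives our results. For bandits, Shin, Ramdas and Rinaldo (2019) show that adaptive sampling biases an estimate downward, while selecting the winner biases it upward. We show that in online Q-learning the two effects cancel, in distribution as well as in mean. In contrast, sample means collected by standard bandit algorithms can fail to be asymptotically normal under ties (Zhang, Janson and Murphy, 2020).

The optimal value has no regular estimator at a tie (Hirano and Porter, 2012). Luedtke and van der Laan (2016) and Shi et al. (2022) obtain valid intervals by selecting a policy on past data and evaluating it on new data. We show that Q-learning makes this separation by itself, and we borrow their inverse standard deviation weights.

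Our proofs use a discrete version of the local time decomposition of ranked processes (Banner and Ghomrasni, 2008). The fact that unplayed options sit at the running minimum of the leader is familiar from continuous-time bandits (Mandelbaum, 1987). We also use the Poisson equation (Métivier and Priouret, 1984) and the averaging argument of Polyak and Juditsky (1992).

### 1.3 Outline and notation

Section 2 describes the algorithm and the assumptions. Section 3 treats temperatures below the threshold, and Section 4 shows that the threshold is sharp. All proofs are in the appendices. We write $\|\cdot\|$ for the $\ell_\infty$ norm and its induced matrix norm, and $\mathbf 1\{\cdot\}$ for an indicator.

## 2 Online Q-learning

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, with $|\mathcal A|\ge2$, and discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. Given the past, the reward $r_k\in[0,1]$ and the next state $s_{k+1}$ have a joint law that depends only on $(s_k,a_k)$. We write $p(s,a,s')$ for the transition probabilities, $V^\pi$ for the value of a policy $\pi$, and $V^\star,Q^\star$ for the optimal values. The MDP has a *tie* if some state has two optimal actions.

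Start from any $s_0$ and any $Q_0\in[0,H]^{\mathcal S\times\mathcal A}$. With $V_k(s)=\max_aQ_k(s,a)$ and $\mathbf 1_k(s,a)=\mathbf 1\{s_k=s,a_k=a\}$, the update is
$$Q_{k+1}(s,a)=Q_k(s,a)+\beta_k\mathbf 1_k(s,a)\,\delta_k,\qquad \delta_k=r_k+\gamma V_k(s_{k+1})-Q_k(s_k,a_k).$$
Let $\pi_k$ be a deterministic greedy policy for $Q_k$. At each state it keeps its previous action for as long as that action remains a maximizer, and other ties are broken by a fixed rule. The S$\epsilon$G rule plays $a$ with probability
$$\frac{\epsilon_k}{|\mathcal A|}+(1-\epsilon_k)\frac{\exp(Q_k(s_k,a)/\lambda_k)}{\sum_b\exp(Q_k(s_k,b)/\lambda_k)}.$$
The schedules are those of Singh et al. (2026):
$$\beta_k=\frac{c_\beta}{(k+n_0)^{1-\mathfrak a}}\le1,\qquad \epsilon_k=\frac1{(k+n_0)^{\mathfrak d}},\qquad\lambda_k=\frac1{(k+n_0)^{\mathfrak e}}.$$
Throughout, $c_\beta>0$, $n_0\ge1$, $0<\mathfrak d<\mathfrak a<1$ and $0<\mathfrak e\le\infty$. The case $\mathfrak e=\infty$ is exact $\epsilon_k$-greedy exploration, in which the softmax is replaced by the action $\pi_k(s_k)$. The condition $\mathfrak d<\mathfrak a$ ensures that every entry forgets its initial value. The critical exponent, at which $\lambda_k\asymp\sqrt{\beta_k}$, is
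$$\mathfrak e_c=\frac{1-\mathfrak a}2.$$

**Assumption 1.** Under every deterministic stationary policy, the expected time to reach any state from any other state is at most $D<\infty$.

This is the finite-diameter condition used by Singh et al. (2026). It gives each deterministic policy $\pi$ an irreducible transition matrix $P_\pi$, with stationary law $\mu_\pi$.

**Assumption 2.** For all $(s,a)$, $\ \sigma^2(s,a):=\operatorname{Var}(r_k+\gamma V^\star(s_{k+1})\mid s_k=s,a_k=a)\ge\sigma_0^2>0$.

The noise may come from the rewards or from the transitions. We assume nothing about the gaps $V^\star(s)-Q^\star(s,a)$.

For a deterministic policy $\pi$, define
$$A_\pi=\operatorname{diag}(\mu_\pi)(I-\gamma P_\pi),\qquad\Lambda_\pi=\operatorname{diag}\big(\mu_\pi(s)\sigma^2(s,\pi(s))\big),$$
$$\Sigma_\pi=\int_0^\infty e^{-uA_\pi}\Lambda_\pi e^{-uA_\pi^\top}du,\qquad\Gamma_\pi=A_\pi^{-1}\Lambda_\pi A_\pi^{-\top}.$$
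For optimal $\pi$, the last two are the limiting covariances of TD(0) and of averaged TD(0) when $\pi$ is fixed in advance.

The constants $c,C>0$ may change from line to line. They depend only on $|\mathcal S|,|\mathcal A|,\gamma,D,\sigma_0$ and the schedules. A limit is *uniform* if it is uniform over all MDPs and initial conditions with these parameters. In statements about a *fixed* MDP, the constants may also depend on the MDP.

## 3 Online Q-learning below the threshold

### 3.1 The last iterate

Our first result says that the estimates have a gap even if the MDP has none.

**Theorem 3.1.** *Let $\mathfrak e>\mathfrak e_c$. For each $n\ge2$, with probability at least $1-Cn^{-c}$,*
$$V_n(s)-Q_n(s,a)\ge c\sqrt{\beta_n\log n}\qquad\text{for all }s\text{ and all }a\ne\pi_n(s),$$
*and $\pi_k=\pi_n$ for all $k\in[n-n^c/\beta_n,\,n]$.*

The greedy entries remember only the last $O(1/\beta_n)$ steps. By Theorem 3.1, the greedy policy was chosen long before these steps. This leads to the following result.

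**Theorem 3.2.** *Let $\mathfrak e>\mathfrak e_c$, and let $\pi$ be any deterministic policy.*

*(i) We have $\mathbb E\|V_n-V^{\pi_n}\|\le C\sqrt{\beta_n}$ and*
$$\big\|\mathbb E[(V_n-V^{\pi})\mathbf 1\{\pi_n=\pi\}]\big\|\le Cn^{-c}\sqrt{\beta_n}.$$

*(ii) Let $\mathcal N$ be a standard normal vector in $\mathbb R^{\mathcal S}$, and let $E$ be a Borel set with Lebesgue-null boundary. Then, uniformly,*
$$\mathbb P\Big(\pi_n=\pi,\ (\beta_n\Sigma_\pi)^{-1/2}(V_n-V^\pi)\in E\Big)-\mathbb P(\pi_n=\pi)\,\mathbb P(\mathcal N\in E)\to0 .$$

**Remark 1.** In a fixed MDP, $\pi_n$ is optimal outside an event of superpolynomially small probability (Lemma C.1). Hence $\mathbb EV_n-V^\star=o(\sqrt{\beta_n})$ and $(\beta_n\Sigma_{\pi_n})^{-1/2}(V_n-V^\star)\Rightarrow\mathcal N$, whatever the ties. The uniform statement is centered at $V^{\pi_n}$, so it does not conflict with Hirano and Porter (2012).

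### 3.2 The averaged iterate

Averaging reduces the fluctuations to order $n^{-1/2}$, so it requires much finer control of the bias. Let $\bar V_n=n^{-1}\sum_{k<n}V_k$, and define the martingale differences
$$\xi_k=r_k+\gamma V^\star(s_{k+1})-Q^\star(s_k,a_k),\qquad\zeta_k(s)=\mathbf 1_k(s,\pi_k(s))\,\xi_k .$$

**Theorem 3.3.** *Let $\mathfrak e>\mathfrak e_c$.*

*(i) For every deterministic $\pi$ and every $q>0$, with probability at least $1-C_qn^{-q}$,*
$$\Big\|\frac1n\sum_{k<n}\mathbf 1\{\pi_k=\pi\}\big(V_k-V^\pi-A_\pi^{-1}\zeta_k\big)\Big\|\le(\epsilon_n\sqrt{\beta_n}+\beta_n)(\log n)^C .$$

*Suppose in addition that $\mathfrak a<1/2$ and $\mathfrak d>\mathfrak a/2$, and fix a state $s$.*

*(ii) Uniformly,*
$$\frac1{\sqrt n}\sum_{k<n}\frac{V_k(s)-V^{\pi_k}(s)}{\sqrt{\Gamma_{\pi_k}(s,s)}}\Rightarrow N(0,1).$$

*(iii) In a fixed MDP, (ii) holds with $V^\star$ in place of $V^{\pi_k}$. Moreover, $\sqrt n\,(\mathbb E\bar V_n-V^\star)\to0$ and*
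$$\limsup_n\ n\,\mathbb E\big(\bar V_n(s)-V^\star(s)\big)^2\le\max_{\pi\text{ optimal}}\Gamma_\pi(s,s).$$

**Remark 2.** There are finitely many deterministic policies, and by (i) the contribution of each to the sum in (ii) is tight. Any consistent estimates of the matrices $\Gamma_\pi$ may therefore be substituted, even if they come from the same trajectory.

## 4 The bias on both sides of the threshold

As with regret, we measure overestimation along the trajectory:
$$B_n=\frac1n\sum_{k<n}\big(V_k(s_k)-V^\star(s_k)\big).$$

**Theorem 4.1.** *Fix an MDP with a tie.*

*(i) If $\mathfrak e\le\mathfrak e_c$, then $\mathbb EB_n=n^{o(1)}\sqrt{\beta_n}$.*

*(ii) If $\mathfrak e>\mathfrak e_c$ and $\mathfrak d<\mathfrak e_c$, then for all large $n$,*
$$c\,\epsilon_n\sqrt{\beta_n\log n}\ \le\ \mathbb EB_n\ \le\ \epsilon_n\sqrt{\beta_n}\,(\log n)^C .$$

The exponent of the bias is thus constant in $\mathfrak e$ on each side of $\mathfrak e_c$ and jumps by $\mathfrak d$ at $\mathfrak e_c$. The condition $\mathfrak d<\mathfrak e_c$ says that $\epsilon_n\sqrt{\beta_n}$ dominates the ordinary $O(\beta_n)$ bias of stochastic approximation.

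**Corollary 4.2.** *Let $\mathfrak a<1/2$. Then $\sqrt n\,(\mathbb E\bar V_n-V^\star)\to0$ in every MDP satisfying Assumptions 1 and 2 if and only if $\mathfrak e>(1-\mathfrak a)/2$ and $\mathfrak d>\mathfrak a/2$.*

**Remark 3.** Singh et al. (2026) require $2\mathfrak a+6\mathfrak d+3\mathfrak e<1$, which forces $\mathfrak e<\mathfrak e_c$. Their regret schedule has $\mathfrak a=0.1$ and $0.05<\mathfrak d<0.1$. Under ties, its bias is $n^{-0.45+o(1)}$. Removing the softmax, with the same stepsize and exploration rate, lowers the bias to $n^{-0.45-\mathfrak d+o(1)}=o(n^{-1/2})$.

## 5 Conclusion

Maximization bias depends on how actions are sampled as well as on the update rule. Vanishing $\epsilon_n$-greedy exploration removes it to leading order and restores Gaussian inference under ties. Softmax smoothing preserves the reduction in bias exactly when the temperature decays faster than the noise in the iterates.

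**Limitations and Future Directions.** The exponent $c$ that we obtain in Theorems 3.1 and 3.2 is very small, and we determine the true exponent only for the time-averaged bias. Under near-ties, $V^{\pi_n}$ may fall short of $V^\star$ by $\tilde O(\sqrt{\beta_n})$, so our statements about $V^\star$ are not uniform. Assumption 2 excludes noiseless actions. Extensions to communicating MDPs and to function approximation remain open.

## A Organization of the appendix

Appendix B fixes notation. Appendix C outlines the argument and states five lemmas. Appendix D derives the theorems from these lemmas, and Appendix E proves the lemmas. Appendix F collects standard estimates. No result of Singh et al. (2026) is used.

## B Additional notation

We take $n$ large and write $\beta=\beta_n$ and $\epsilon=\epsilon_n$. Unless stated otherwise, times lie in $[n/4,2n]$, where $\beta_k\asymp\beta$ and $\epsilon_k\asymp\epsilon$. Let $\bar\beta$ and $\bar\lambda$ be the largest stepsize and temperature on this range, with $\bar\lambda=0$ if $\mathfrak e=\infty$.

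An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_qn^{-q}$ for every $q$. We write $X\prec Y$ if $\|X\|\le(\log n)^CY$ w.o.p. By a union bound, such estimates hold simultaneously for all times and intervals. We may therefore apply them to random intervals.

Let $\mathcal F_k$ be the history up to $s_k$, and let $\mathcal G_k$ also include $a_k$. Then $\mathbb E[\xi_k\mid\mathcal G_k]=0$ and $\mathbb E[\xi_k^2\mid\mathcal G_k]=\sigma^2(s_k,a_k)$. Given $\mathcal F_k$, the greedy action has probability at least $1/|\mathcal A|$. The iterates stay in $[0,H]$, so $|\delta_k|,|\xi_k|\le H$.

Put $\Delta_k=Q_k-Q^\star$ and $v_k=V_k-V^\star$. Then $\|v_k\|\le\|\Delta_k\|$ and
$$\delta_k=\xi_k+\gamma v_k(s_{k+1})-\Delta_k(s_k,a_k),\qquad\|V^{\pi_k}-V^\star\|\le2H\|\Delta_k\|.\tag{1}$$
The inequality holds because each greedy action has true gap at most $2\|\Delta_k\|$.

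For an integer interval $J$, let $N(J)=\#\{k\in J:a_k\ne\pi_k(s_k)\}$. We call $J=[j,t)$ a *$\pi$-run* if $\pi_k=\pi$ for all $j\le k\le t$.

## C Outline of proofs

The first two lemmas hold at every temperature. The second says that an action is seldom played while its estimate is close to that of another action.

**Lemma C.1.** *W.o.p., $\|\Delta_k\|\le C\sqrt\beta\,(\log n)^{2/3}$ for all $k\in[n/4,2n]$. In particular, $\delta_k-\xi_k\prec\sqrt\beta$ and $V_k-V^{\pi_k}\prec\sqrt\beta$.*

**Lemma C.2.** *Let $a\neq a'$, let $h\ge H\bar\beta$ be deterministic, and let $|J|\le1/\beta$. Then*
$$\#\{k\in J:\ \mathbf 1_k(s,a)=1,\ |Q_k(s,a)-Q_k(s,a')|\le h\}\prec h\beta^{-3/2}.$$

### C.1 The greedy policy rarely changes

At each state, place the non-greedy actions in slots $i=1,\dots,|\mathcal A|-1$. When the greedy action changes, the old greedy action takes the slot vacated by the new one. Let $a^i_k(s)$ be the action in slot $i$, and put
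$$U_k^i(s)=Q_k(s,a_k^i(s)),\qquad\ell^i_k(s)=Q_{k+1}(s,a_k^i(s))-U^i_{k+1}(s).$$
Then $\ell_k^i(s)\ge0$, because an exchange replaces the occupant of a slot by an action of lower value. By construction,
$$\begin{aligned}U^i_{k+1}(s)&=U^i_k(s)+\beta_k\mathbf 1_k(s,a_k^i(s))\delta_k-\ell_k^i(s),\\ V_{k+1}(s)&=V_k(s)+\beta_k\mathbf 1_k(s,\pi_k(s))\delta_k+\textstyle\sum_i\ell^i_k(s).\end{aligned}\tag{2}$$
A slot can therefore rise only through non-greedy plays. By Lemmas C.1 and F.1(a), their effect is
$$\sum_{k\in J}\beta_k\mathbf 1_k(s,a_k^i(s))\delta_k\prec\beta\sqrt{N(J)}+\beta^{3/2}N(J)+1/n .\tag{3}$$

For the rest of Appendix C, assume $\mathfrak e>\mathfrak e_c$. Put
$$\kappa=\min\{\mathfrak d,\ \mathfrak e-\mathfrak e_c,\ \mathfrak e_c\},\qquad h_n=\bar\lambda\log^2n+H\bar\beta\prec n^{-\kappa}\sqrt\beta .$$
Time $k$ is a *close call* if $V_k(s)-U_k^i(s)\le h_n$ for some $s$ and $i$. One update moves one entry by at most $H\bar\beta$. Hence $\pi_{k+1}=\pi_k$ unless $k$ is a close call.

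Each close call tends to push a slot down, and only non-greedy plays can undo this. Conversely, non-greedy plays in excess of the rate $\epsilon$ require close calls. The next lemma combines these two facts.

**Lemma C.3.** *For every interval $J\subset[n/4,n]$, the close calls in $J$ can be covered by $K(J)$ disjoint intervals of length at most $1/\beta$, where*
$$K(J)\prec1+\epsilon\beta|J|,\qquad N(J)\prec\epsilon|J|+n^{-\kappa}/\beta.$$

### C.2 Between changes the recursion is linear

For each deterministic $\pi$, define a process that starts at zero at time $\lceil n/4\rceil$ and follows
$$Z^\pi_{k+1}=(I-\beta_kA_\pi)Z_k^\pi+\beta_k\zeta_k .$$
It is defined whether or not $\pi$ is greedy. Put $L=\lceil\beta^{-1}\log^2n\rceil$.

**Lemma C.4.** *Let $x_k=V_k-V^\pi$, and define $\rho_k$ by $x_{k+1}=(I-\beta_kA_\pi)x_k+\beta_k(\zeta_k+\rho_k)$. For every $\pi$-run $J=[j,t)\subset[n/4,n]$:*

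*(a) $\sum_{k\in J}\big(\mathbf 1_k(s,\pi(s))-\mu_\pi(s)\big)\prec\sqrt{|J|}+N(J)$.*

*(b) $\sum_{k\in J}\rho_k\prec1+\beta|J|+\sqrt\beta\,N(J)$.*

*(c) If $|J|\ge L$, then $V_t-V^\pi-Z_t^\pi\prec n^{-\kappa}\sqrt\beta$.*

**Lemma C.5.** *There are $c_1,C_1>0$, independent of $y$, such that the following hold for each fixed $y\in(0,\kappa]$ and all large $n$.*

*(a) With probability at least $1-Cn^{-y}$, we have $\|Z^\pi_k\|\le C_1\sqrt{y\beta\log n}$ for all $k\in[n-n^y/\beta,\,n]$.*

*(b) W.o.p., for each $s$, every interval $J\subset[n/2,n]$ with $|J|\ge n^y/\beta$ contains a time $k$ with $Z_k^\pi(s)\le-c_1\sqrt{y\beta\log n}$.*

If a policy stays greedy for a long time, its estimates make deep downward excursions, and all the slots must lie below these excursions. Over a much shorter later period, the same policy cannot reach the slots again. Theorem 3.1 follows by applying this observation on more time scales than there are policies.

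## D Proofs of the main results

### D.1 Proof of Theorem 3.1

Let $R=|\mathcal A|^{|\mathcal S|}$. Choose $\theta\in(0,1/2]$ with $C_1\sqrt\theta\le c_1/(4\sqrt2)$. For $0\le l\le R+1$, put
$$y_l=\theta^l\kappa/2,\qquad t_l=n-\lfloor n^{y_l}/\beta\rfloor .$$
Since $\kappa<\mathfrak a$, we have $n-t_0=o(n)$. We work on the event where all the w.o.p. estimates hold and Lemma C.5(a) holds for every $\pi$ and every $y_l$. This event has probability at least $1-Cn^{-y_{R+1}}$.

*Step 1: the slots barely rise.* Lemma C.3 gives $K([t_0,n])\prec1$ and $\beta N([t_0,n])\prec n^{-\kappa/2}$. By (2) and (3),
$$U^i_k(s)\le U^i_j(s)+o(\sqrt\beta)\qquad\text{for }t_0\le j\le k\le n.\tag{4}$$

*Step 2: some policy has two long runs.* For $0\le l\le R$, the interval $[t_l,t_{l+1})$ has length at least $n^{y_l}/(2\beta)$. Its close calls lie in polylogarithmically many intervals of length at most $1/\beta$. It therefore contains a run of length at least $L+n^{y_l/2}/\beta$. Two of these $R+1$ runs, with indices $l<l'$, belong to the same policy $\pi$. Put
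$$u=\frac{c_1}4\sqrt{\frac{y_l\beta\log n}2}.$$

*Step 3: the slots are low after the first run.* Fix $s$. Apply Lemmas C.4(c) and C.5(b) to the first run, after its initial $L$ steps. This gives a time $j\le t_{l+1}$ with $V_j(s)\le V^\pi(s)-4u+o(\sqrt\beta)$. Since $U_j^i(s)\le V_j(s)$, (4) yields
$$U_k^i(s)\le V^\pi(s)-3u\qquad\text{for all }s,\ i\text{ and }t_{l+1}\le k\le n .$$

*Step 4: the second run lasts until time $n$.* Let the second run start at $j'\ge t_{l+1}$. By Lemma C.5(a) and the choice of $\theta$, we have $\|Z_k^\pi\|\le u$ on $[t_{l+1},n]$. Suppose that $[j',k)$ is a $\pi$-run with $j'+L\le k\le n$. Lemma C.4(c) gives $V_k(s)\ge V^\pi(s)-2u$ for all $s$. Hence $V_k(s)-U^i_k(s)\ge u>h_n$, so $k$ is not a close call and $\pi_{k+1}=\pi$.

By induction, $\pi_k=\pi$ on $[j',n]\supset[t_{R+1},n]$, and the margin at time $n$ is at least $u\ge c\sqrt{\beta\log n}$. ∎

### D.2 Proof of Theorem 3.2

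Let $t=t_{R+1}$. With the weights of Lemma F.3, put $M^\pi=\sum_{k=t}^{n-1}w_{k,n}\zeta_k$. The difference $Z^\pi_n-M^\pi=\Phi_{t,n}Z_t^\pi$ is superpolynomially small. By Appendix D.1 and Lemma C.4(c), outside an event of probability $Cn^{-c}$,
$$\pi_k=\pi_t\text{ on }[t,n],\qquad\|V_n-V^{\pi_n}-M^{\pi_t}\|\le n^{-c}\sqrt\beta .\tag{5}$$

(i) Both $V_n-V^{\pi_n}$ and $M^\pi$ are bounded by $C$ and are $\prec\sqrt\beta$. The exceptional event thus contributes $O(n^{-c}\sqrt\beta)$ to their expectations. The claims now follow from (5), since $\mathbb E[M^\pi\mid\mathcal F_t]=0$ and $\mathbb E\|M^\pi\|^2\le C\beta$.

(ii) On the event (5) with $\pi_t=\pi$, the conditional covariances given $\mathcal G_k$ of the terms of $M^\pi/\sqrt\beta$ sum to
$$\beta^{-1}\sum_{k=t}^{n-1}w_{k,n}\operatorname{diag}\big(\mathbf 1_k(s,\pi(s))\,\sigma^2(s,\pi(s))\big)w_{k,n}^\top .$$
By Lemmas C.3 and C.4(a),
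$$\sum_{l=k}^{n-1}\big(\mathbf 1_l(s,\pi(s))-\mu_\pi(s)\big)\prec n^{-\kappa}\beta^{-1}(1+\beta(n-k)).$$
By Lemma F.3(b), replacing each indicator by $\mu_\pi(s)$ changes the covariance by $o(1)$. What remains is a Riemann sum for $\Sigma_\pi$. Its error tends to zero uniformly, because $\beta_k/\beta\to1$ on $[t,n]$, $\beta(n-t)\to\infty$, and the weights decay exponentially. Also $\Sigma_\pi\succeq cI$, since $\Lambda_\pi\succeq cI$ and $\|A_\pi\|\le2$.

Suppose uniform convergence fails. By (5), it then fails along a sequence of MDPs and initial conditions for which $\mathbb P(\pi_t=\pi)$ is bounded away from zero. Condition on $\{\pi_t=\pi\}\in\mathcal F_t$. The sum $(\beta\Sigma_\pi)^{-1/2}M^\pi$ is still a martingale. Its increments are $O(\sqrt\beta)$, and its conditional covariance tends to $I$ in probability. Lemma F.1(d) and (5) give a contradiction. ∎

### D.3 Proof of Theorem 3.3

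(i) First consider $J=[\lfloor n/2\rfloor,n)$. Since $\epsilon\beta n\to\infty$, Lemma C.3 gives $K:=K(J)\prec\epsilon\beta n$ and $N(J)\prec\epsilon n$. Partition $J$ into its intersections with the $K$ covering intervals and at most $K+1$ runs.

Each covering interval contributes $\prec\beta^{-1/2}$ to the sum, by Lemmas C.1 and F.1(a). On a $\pi$-run $J'$,
$$\sum_{k\in J'}(A_\pi x_k-\zeta_k)=\sum_{k\in J'}\rho_k-\sum_{k\in J'}\frac{x_{k+1}-x_k}{\beta_k}\prec\beta^{-1/2}+\beta|J'|+\sqrt\beta\,N(J').$$
Here we used Lemma C.4(b) and summed the last term by parts, with $x_k\prec\sqrt\beta$ and $1/\beta_k$ monotone. Since $\|A_\pi^{-1}\|\le C$, the total over $J$ is
$$\prec(K+1)\beta^{-1/2}+\beta n+\sqrt\beta\,N(J)\prec n(\epsilon\sqrt\beta+\beta).$$
Apply this bound with $n$ replaced by each $\lfloor n/2^j\rfloor\ge n^{\mathfrak a}$. The bound is a sum of positive powers of $n$, and the remaining initial terms contribute $O(n^{\mathfrak a})=O(n\beta)$. This proves (i).

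(ii) Under the stated conditions, the bound in (i) is $o(n^{-1/2})$. Also $c\le\Gamma_\pi(s,s)\le C$. It therefore suffices to treat the martingale
$$n^{-1/2}\sum_{k<n}\Gamma_{\pi_k}(s,s)^{-1/2}(A_{\pi_k}^{-1}\zeta_k)(s).$$
The same partition and Lemma C.4(a) give, for each $\pi$ and $s'$,
$$\sum_{k\in J}\mathbf 1\{\pi_k=\pi\}\big(\mathbf 1_k(s',\pi(s'))-\mu_\pi(s')\big)\prec K/\beta+\sqrt{(K+1)n}+N(J)\prec n\sqrt\epsilon .$$
Summing over dyadic blocks as before, we obtain w.o.p.
$$\frac1n\sum_{k<n}\mathbf 1\{\pi_k=\pi\}\Big(\mathbb E\big[(A_\pi^{-1}\zeta_k)(s)^2\mid\mathcal G_k\big]-\Gamma_\pi(s,s)\Big)=O(n^{-c}).\tag{6}$$
The conditional variance of the martingale thus tends to one. Lemma F.1(d) applies along any sequence of MDPs and initial conditions, which gives the uniform limit.

(iii) In a fixed MDP, Lemma C.1 shows that $\pi_k$ is suboptimal with superpolynomially small probability. Hence $\sum_k\|V^{\pi_k}-V^\star\|$ has a finite second moment, which gives the first claim. The remainder in (i) is bounded by $C$, so it is also $o(n^{-1/2})$ in $L^2$. Therefore
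$$\sqrt n\,(\bar V_n-V^\star)-n^{-1/2}\sum_{k<n}A_{\pi_k}^{-1}\zeta_k\to0\quad\text{in }L^2.$$
The martingale has mean zero, and (6) gives the bound on its variance. ∎

### D.4 Proof of Theorem 4.1

*Step 1: an identity for the bias.* Let $g_k=v_k(s_k)-\Delta_k(s_k,a_k)$. This is the estimated gap of the played action minus its true gap. By (1),
$$g_k=\delta_k-\xi_k+v_k(s_k)-\gamma v_k(s_{k+1}).\tag{7}$$
Lemma C.1 gives $\mathbb E\|\Delta_k\|\le C\sqrt{\beta_k}\log(k+2)$ for all $k$. Summation by parts then gives, for each state–action pair $z$,
$$\sum_{k<n}\mathbb E[\mathbf 1_k(z)\delta_k]=\sum_{k<n}\frac{\mathbb E[\Delta_{k+1}(z)-\Delta_k(z)]}{\beta_k}=O(\beta^{-1/2}\log n).\tag{8}$$
Write $\sum_{k<n}\mathbb Eg_k=G^++G^-$, where $G^+$ collects the steps with $a_k$ optimal and $G^-$ the others. Since $\|v_{k+1}-v_k\|\le H\beta_k$, (7) and (8) give
$$(1-\gamma)\,n\,\mathbb EB_n=G^++G^-+O(\beta^{-1/2}\log n+n\beta).\tag{9}$$
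When $a_k$ is optimal, $g_k=V_k(s_k)-Q_k(s_k,a_k)\ge0$. Thus every term of $G^+$ is nonnegative.

The MDP is fixed and $\mathfrak e>0$. So, outside an event of probability $O(k^{-2})$, the conditional probability of a suboptimal action at time $k$ is at most $2\epsilon_k$. Applying (7) and (8) to the suboptimal pairs gives
$$|G^-|\le C\beta^{-1/2}\log n+4\sum_{k<n}\epsilon_k\,\mathbb E\|v_k\|.\tag{10}$$
Let $s^\circ$ be a state with two optimal actions. At any time, at least one of them differs from $\pi_k(s^\circ)$.

*Step 2: the case $\mathfrak e\le\mathfrak e_c$.* The upper bound follows from the bound on $\mathbb E\|\Delta_k\|$. That bound also shows that $G^-$ and the error term in (9) are $O(n^{1-c}\sqrt\beta)$.

Here $\lambda_k\ge c\sqrt\beta$. By Lemma C.1, w.o.p. each optimal action has probability at least $q=\exp(-C(\log n)^{2/3})$ at every visit to $s^\circ$ in $[n/2,n)$. By Lemmas F.2 and F.1(b), w.o.p. a non-greedy optimal action is played at $s^\circ$ at least $cqn$ times in this interval.

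Apply Lemma C.2 with $h=q^2\sqrt\beta$ on $O(n\beta)$ consecutive intervals. At most $q^2n(\log n)^C=o(qn)$ of these plays have $g_k\le h$. Hence $G^+\ge cq^3n\sqrt\beta=n^{1-o(1)}\sqrt\beta$, which proves (i).

*Step 3: the case $\mathfrak e>\mathfrak e_c$.* Theorem 3.2(i) and Remark 1 give $\mathbb E\|v_k\|\le C\sqrt{\beta_k}$. By (10), $|G^-|\le Cn\epsilon\sqrt\beta$. The error term in (9) is $o(n\epsilon\sqrt\beta)$ because $\mathfrak d<\min\{\mathfrak a,\mathfrak e_c\}$.

Every action has conditional probability at least $\epsilon_k/|\mathcal A|$. Theorem 3.1 and Lemma F.2 therefore give
$$G^+\ge c\,\epsilon\sqrt{\beta\log n}\sum_{n/2\le k<n}\big(\mathbb P(s_k=s^\circ)-Cn^{-c}\big)\ge c\,n\epsilon\sqrt{\beta\log n}.$$
This dominates $G^-$ and proves the lower bound.

Only non-greedy steps contribute to $G^+$. On $J=[\lfloor n/2\rfloor,n)$, their total is $\prec\sqrt\beta\,N(J)\prec n\epsilon\sqrt\beta$. Taking expectations and summing over dyadic blocks proves the upper bound. ∎

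### D.5 Proof of Corollary 4.2

Sufficiency is Theorem 3.3(iii). For necessity, take one state and two actions with the same nondegenerate reward law. Then $B_n=\bar V_n-V^\star$. If $\mathfrak e\le\mathfrak e_c$, Theorem 4.1(i) gives $\sqrt n\,\mathbb EB_n=n^{\mathfrak a/2+o(1)}$. If $\mathfrak e>\mathfrak e_c$ and $\mathfrak d\le\mathfrak a/2$, then $\mathfrak d<1/4<\mathfrak e_c$, and Theorem 4.1(ii) gives $\sqrt n\,\mathbb EB_n\ge c\sqrt{\log n}$. ∎

## E Auxiliary results for Appendix D

### E.1 Proof of Lemma C.1

We use the standard decomposition of Tsitsiklis (1994) and Qu and Wierman (2020). For each pair $z$, start $W(z)$ at zero at time $\lceil n/8\rceil$ and set
$$W_{k+1}(z)=W_k(z)+\beta_k\mathbf 1_k(z)(\xi_k-W_k(z)).$$
When $z$ is updated, Hoeffding's lemma gives, for every real $\theta$,
$$\mathbb E[e^{\theta W_{k+1}(z)}\mid\mathcal G_k]\le\exp\big((1-\beta_k)\,\theta W_k(z)+\beta_k\cdot\theta^2\beta_kH^2/2\big)\le e^{\theta W_k(z)}+e^{C\theta^2\beta}.$$
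The last step holds because the exponent is a convex combination. Hence $\mathbb Ee^{\theta W_k(z)}\le(2n+1)e^{C\theta^2\beta}$. By Chernoff's bound, w.o.p. $\|W_k\|\le w:=\sqrt\beta(\log n)^{2/3}$ for all $k\le2n$.

Put $Y_k=\Delta_k-W_k$ and $d_k=(\|Y_k\|-\gamma Hw)_+$. By (1), an update of $z$ gives $Y_{k+1}(z)=(1-\beta_k)Y_k(z)+\beta_k\gamma v_k(s_{k+1})$. Since $\|v_k\|\le\|Y_k\|+w$,
$$|Y_{k+1}(z)|-\gamma Hw\le(1-\beta_k)(|Y_k(z)|-\gamma Hw)+\beta_k\gamma d_k .$$
Thus $d_k$ is nonincreasing. It shrinks by the factor $\gamma+(1-\gamma)/e$ over any block in which $\sum\beta_k\mathbf 1_k(z)\ge1$ for all $z$.

By Lemmas F.2 and F.1(b), w.o.p. every block of length $\lceil C/(\beta\epsilon)\rceil$ has this property, for $C$ large. The interval $[n/8,n/4]$ contains at least $cn^{\mathfrak a-\mathfrak d}$ disjoint such blocks. So $d_k\le w$ for $k\ge n/4$, and $\|\Delta_k\|\le Cw$. The remaining claims follow from (1). ∎

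### E.2 Proof of Lemma C.2

Put $X_k=Q_k(s,a)-Q_k(s,a')$ and $\iota_k=\mathbf 1_k(s,a)-\mathbf 1_k(s,a')$. Then $X_{k+1}-X_k=\beta_k\iota_k\delta_k$, which has absolute value at most $h$. Let $b_k$ be the indicator being counted.

The function $\varphi(x)=\sqrt{x^2+h^2}$ is convex and 1-Lipschitz, and $\varphi''\ge1/(12h)$ on $[-2h,2h]$. Therefore
$$\frac{b_k\beta_k^2\delta_k^2}{24h}\le\varphi(X_{k+1})-\varphi(X_k)-\varphi'(X_k)\beta_k\iota_k\delta_k .$$
Sum over $J$. By Lemma C.1, the telescoping part is $\prec\sqrt\beta$. By Lemmas C.1 and F.1(a), the other part is $\prec\beta\sqrt{|J|}+\beta^{3/2}|J|\prec\sqrt\beta$. Hence $\sum_Jb_k\delta_k^2\prec h\beta^{-3/2}$.

We also have $\sum_J(\delta_k-\xi_k)^2\prec1$ and $\sum_Jb_k(\xi_k^2-\sigma^2(s,a))\prec\beta^{-1/2}$. Thus $\sigma_0^2\sum_Jb_k\prec h\beta^{-3/2}+\beta^{-1/2}$. The first term dominates because $h\ge\beta$. ∎

### E.3 Proof of Lemma C.3

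Put $m=\lfloor1/(\beta\log^3n)\rfloor$. Let $\tau_1$ be the first close call in $J$, and let $\tau_{l+1}$ be the first close call in $J$ at or after $\tau_l+m$. Set $\tau_l=\infty$ if there is none. Let $K$ be the number of finite $\tau_l$. The disjoint intervals $[\tau_l,\tau_l+m)$ cover all close calls in $J$.

Let $J^+$ be $J$ extended by $m$ steps to the right, and put $\ell(J^+)=\sum_{k\in J^+}\sum_{s,i}\ell_k^i(s)$.

*Step 1: bounding $N$ by $K$.* An action with estimated gap above $h_n$ is played with conditional probability at most $\epsilon_k+e^{-\log^2n}$. Every other non-greedy play occurs at a close call, and so lies in one of $K+1$ intervals of length $m$. Lemma F.1(b) counts plays of the first kind, and Lemma C.2 with $h=h_n$ counts those of the second. This gives
$$\beta N(J^+)\prec\epsilon\beta|J|+(K+1)n^{-\kappa}.\tag{11}$$

*Step 2: bounding $\ell$ by $N$.* By Lemma C.1, the sum $\sum_iU^i_k(s)=\sum_aQ_k(s,a)-V_k(s)$ changes by $\prec\sqrt\beta$ over $J^+$. Summing (2) and using (3) gives
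$$\ell(J^+)\prec\sqrt\beta\,\big(1+\beta N(J^+)\big).\tag{12}$$

*Step 3: bounding $K$ by $\ell$.* At $\tau=\tau_l<\infty$, take the first $(s,i)$ with $V_\tau(s)-U^i_\tau(s)\le h_n$. Put
$$M_l=\sum_{k=\tau}^{\tau+m-1}\beta_k\big(\mathbf 1_k(s,\pi_k(s))-\mathbf 1_k(s,a^i_k(s))\big)\xi_k .$$
By (2) and Lemma C.1, w.o.p.
$$0\le V_{\tau+m}(s)-U^i_{\tau+m}(s)\le h_n+M_l+Cm\beta^{3/2}\log n+2\sum_{k=\tau}^{\tau+m-1}\sum_{i'}\ell_k^{i'}(s).$$
Both $h_n$ and $m\beta^{3/2}\log n$ are $o(\beta\sqrt m)$, because $\beta\sqrt m\asymp\sqrt\beta/\log^{3/2}n$.

The greedy action has probability at least $1/|\mathcal A|$, so Assumption 2 and Lemma F.2 give $\mathbb E[M_l^2\mid\mathcal F_\tau]\ge c\beta^2m$. By Lemma F.1(c), $M_l\le-c\beta\sqrt m$ with conditional probability at least $c$.

Apply Lemma F.1(b) along the stopping times $\tau_l$. W.o.p., this event occurs for at least $cK-\log^2n$ indices $l$. Each occurrence contributes at least $c\beta\sqrt m$ to $\ell(J^+)$. Hence
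$$K\prec1+\ell(J^+)/\sqrt\beta .\tag{13}$$

Combining (11)–(13) gives $K\prec1+\epsilon\beta|J|+Kn^{-\kappa}$. The last term is absorbed into the left side. Substituting the resulting bound into (11) gives the bound on $N(J)$. ∎

### E.4 Proof of Lemma C.4

(a) Let $T_s=\min\{k\ge0:s_k=s\}$ and $\phi(s')=-\mu_\pi(s)\,\mathbb E^\pi_{s'}T_s$. Then $\|\phi\|\le D$. First-step analysis and Kac's formula give the Poisson equation $\phi-P_\pi\phi=\mathbf 1\{\cdot=s\}-\mu_\pi(s)$. On a $\pi$-run, therefore,
$$\mathbf 1_k(s,\pi(s))-\mu_\pi(s)=\phi(s_k)-\phi(s_{k+1})+\chi_k+O(1)\,\mathbf 1\{a_k\ne\pi_k(s_k)\},\tag{14}$$
where $\chi_k=\phi(s_{k+1})-\mathbb E[\phi(s_{k+1})\mid\mathcal G_k]$. Summing and using Lemma F.1(a) proves (a).

(b) Put $y_k=((\gamma P_\pi-I)x_k)(s)$ and $\chi_k'=v_k(s_{k+1})-\mathbb E[v_k(s_{k+1})\mid\mathcal G_k]$. When $(s_k,a_k)=(s,\pi(s))$, the Bellman equation for $V^\pi$ gives $\delta_k=y_k+\xi_k+\gamma\chi_k'$. On a run, all $\ell^i_k(s)$ vanish. Since $(A_\pi x_k)(s)=-\mu_\pi(s)y_k$, (2) gives
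$$\rho_k(s)=\big(\mathbf 1_k(s,\pi(s))-\mu_\pi(s)\big)y_k+\gamma\mathbf 1_k(s,\pi(s))\chi_k' .$$
On the run, $y_k\prec\sqrt\beta$ and $|y_{k+1}-y_k|\le C\beta$. Substitute (14) and sum over $J$. The differences of $\phi$ contribute $\prec\sqrt\beta+\beta|J|$, by summation by parts. The non-greedy steps contribute $\prec\sqrt\beta N(J)$.

For the martingale terms, write $\chi_k'=\sum_{s'}v_k(s')(\mathbf 1\{s_{k+1}=s'\}-p(s_k,a_k,s'))$. By Lemma F.1(a), they contribute $\prec\sqrt{\beta|J|}\le1+\beta|J|$.

(c) Subtracting the recursions for $x$ and $Z^\pi$ gives
$$x_t-Z_t^\pi=\Phi_{j,t}(x_j-Z_j^\pi)+\sum_{k=j}^{t-1}w_{k,t}\rho_k .$$
The first term is $O(e^{-c\log^2n})$. Part (b) and Lemma C.3 give $\sum_{l=k}^{t-1}\rho_l\prec n^{-\kappa}\beta^{-1/2}(1+\beta(t-k))$ for $j\le k<t$. Now apply Lemma F.3(b). ∎

### E.5 Proof of Lemma C.5

We drop the superscript $\pi$.

(a) Since $\sum_k\|w_{k,t}\|^2\le C\beta$, Azuma's inequality gives $\mathbb P(\|Z_t\|>x\sqrt\beta)\le Ce^{-cx^2}$. Take a grid of spacing $g=\lceil n^{-y}/\beta\rceil$, which has $O(n^{2y})$ points in the given interval. A union bound with $x^2=3y\log n/c$ controls the grid points with probability $1-Cn^{-y}$. For $0\le t-j\le g$,
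$$Z_t-Z_j=(\Phi_{j,t}-I)Z_j+\sum_{k=j}^{t-1}w_{k,t}\zeta_k\prec g\beta^{3/2}+\beta\sqrt g .$$
This is polynomially smaller than $\sqrt\beta$, which controls the remaining times.

(b) Divide $J$ into trials of length $2L$. Let $q=O(\log n)$ be an integer, chosen below, and put $m=\lfloor1/(q\beta)\rfloor$. In a trial starting at $j_0$, set $j=j_0+L$ and $t=j+qm$. Then
$$Z_t=\Phi_{j,t}Z_j+\sum_{k=j}^{t-1}w_{k,t}\zeta_k .$$
The term $\Phi_{j_0,j}Z_{j_0}$ is negligible. So, by Azuma's inequality, $\|Z_j\|\le C\sqrt\beta$ with probability at least $1/2$ given $\mathcal F_{j_0}$.

Split the sum into $q$ blocks of $m$ terms. Since $t-j\le1/\beta$, Lemma F.3(a) gives $w_{k,t}(s,s)\ge c\beta$. Thus $(w_{k,t}\zeta_k)(s)$ is bounded by $C\beta$ and has variance at least $c\beta^2\mathbf 1\{s_k=s\}$ given $\mathcal F_k$. By Lemmas F.2 and F.1(c), each block contributes at most $-c\beta\sqrt m$ with conditional probability at least some constant $c_2\in(0,1)$.

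Hence, with conditional probability at least $c_2^q/2$, the trial produces $Z_t(s)\le(C-c\sqrt q)\sqrt\beta$. Take $q=\lfloor y\log n/(2\log(1/c_2))\rfloor$. The depth is then at least $c_1\sqrt{y\beta\log n}$ for large $n$, and the probability is at least $n^{-y/2}/2$. There are at least $cn^y/\log^2n$ trials, so w.o.p. one of them succeeds. ∎

## F Miscellaneous technical results

**Lemma F.1.** *In (a) and (b), the sums have at most $2n$ terms.*

*(a) If $\chi_k$ are martingale differences and $y_k$ are predictable, all bounded by $C$, then $\sum y_k\chi_k\prec(\sum y_k^2)^{1/2}+1/n$.*

*(b) If adapted events $E_k$ have probabilities $q_k$ given the past, then w.o.p. $|\sum(\mathbf 1\{E_k\}-q_k)|\le\frac12\sum q_k+\log^2n$.*

*(c) If $M$ is a sum of $m$ martingale differences bounded by $Cb$, and $\mathbb EM^2\ge cb^2m$, then $\mathbb P(M\le-c'b\sqrt m)\ge c'$ for some $c'=c'(c,C)>0$.*

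*(d) Suppose that the increments of a vector martingale array are bounded by constants tending to zero, and that their conditional covariances sum to $I+o_{\mathbb P}(1)$. Then the row sums converge in law to a standard normal vector.*

*Proof.* (a) The supermartingale $\exp(\theta\sum y_k\chi_k-C\theta^2\sum y_k^2)$ gives
$$\mathbb P\Big(\big|\textstyle\sum y_k\chi_k\big|>x\sqrt v,\ \sum y_k^2\le v\Big)\le2e^{-cx^2}.$$
Take $x=\log n$ and a union bound over dyadic $v\in[n^{-2},Cn]$.

(b) Apply Markov's inequality to the supermartingale $\exp\big(\theta\sum\mathbf 1\{E_k\}-(e^\theta-1)\sum q_k\big)$ with $\theta=\pm1/2$.

(c) Azuma's inequality gives $\mathbb EM^4\le Cb^4m^2$. Hölder's inequality gives $\mathbb E|M|\ge(\mathbb EM^2)^{3/2}/(\mathbb EM^4)^{1/2}\ge cb\sqrt m$. The negative part of $M$ has mean $\mathbb E|M|/2$. Apply the Paley–Zygmund inequality to it.

(d) This is Corollary 3.1 of Hall and Heyde (1980), in the case of a constant limiting variance, combined with the Cramér–Wold device. ∎

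**Lemma F.2.** *For every deterministic $\pi$ and every $s$, $\mu_\pi(s)\ge1/(D+1)$. Under any rule for choosing actions, the conditional expected number of visits to $s$ in $m\ge2D$ steps from a stopping time is at least $m/(2D+2)$. W.o.p., every interval $J\subset[0,2n]$ with $|J|\ge\log^3n$ contains at least $c|J|$ visits to $s$.*

*Proof.* Let $\psi(s')=\max_\pi\mathbb E^\pi_{s'}T_s\in[0,D]$. All policies reach $s$, so $\psi$ satisfies the Bellman equation $\psi(s')=1+\max_a\sum_{s''}p(s',a,s'')\psi(s'')$ for $s'\ne s$ (Bertsekas and Tsitsiklis, 1991). Hence
$$\mathbb E[\psi(s_{k+1})-\psi(s_k)\mid\mathcal F_k]\le-1+(D+1)\mathbf 1\{s_k=s\}.$$
The three claims follow, respectively, by taking expectations in stationarity, by summing, and by summing and applying Azuma's inequality. ∎

**Lemma F.3.** *For a deterministic $\pi$, put $\Phi_{j,t}=\prod_{k=j}^{t-1}(I-\beta_kA_\pi)$ and $w_{k,t}=\beta_k\Phi_{k+1,t}$.*

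*(a) We have $\|\Phi_{j,t}\|\le e^{-c\beta(t-j)}$ and $\Phi_{j,t}(s,s)\ge\prod_{k=j}^{t-1}(1-\beta_k)$. Moreover,*
$$\|w_{k,t}\|\le C\beta e^{-c\beta(t-k)},\qquad\|w_{k,t}-w_{k-1,t}\|\le C\beta^2e^{-c\beta(t-k)},\qquad\|Z^\pi_t\|\le C .$$

*(b) If $\|\sum_{l=k}^{t-1}u_l\|\le b\,(1+\beta(t-k))$ for all $j\le k<t$, then $\|\sum_{k=j}^{t-1}w_{k,t}u_k\|\le C\beta b$. For matrices $u_k$, the same bound holds for $\beta^{-1}\sum_kw_{k,t}u_kw_{k,t}^\top$.*

*Proof.* (a) The matrix $I-\beta_kA_\pi$ is nonnegative. Its diagonal entries are at least $1-\beta_k$, and its row sums are $1-\beta_k(1-\gamma)\mu_\pi(s)$. This gives the bounds on $\Phi$, $w$ and $Z^\pi$. For the differences, use
$$w_{k,t}-w_{k-1,t}=\big((\beta_k-\beta_{k-1})I+\beta_{k-1}\beta_kA_\pi\big)\Phi_{k+1,t}$$
and $|\beta_k-\beta_{k-1}|\le C\beta/n\le C\beta^2$.

(b) With $S_k=\sum_{l=k}^{t-1}u_l$, the sum equals $w_{j,t}S_j+\sum_{k=j+1}^{t-1}(w_{k,t}-w_{k-1,t})S_k$. Now apply (a). The linear maps $u\mapsto\beta^{-1}w_{k,t}uw_{k,t}^\top$ satisfy the same two bounds as $w_{k,t}$, which gives the matrix case. ∎
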